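# On the Cost of a Uniform Gradient Gap in RLVR: Gap Dimension and Parameter Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning with Verifiable Rewards (RLVR) can converge at a linear rate when its Gradient Gap, the difference between the mean scores of correct and incorrect responses, stays away from zero. Little is known about which models can meet this condition. We determine how many parameters it takes, for arbitrary smooth architectures. On a prompt with $N$ responses, two parameters can represent a solution for every verifier. A uniform gap for all verifiers with at most $k$ correct responses takes exactly $\min\{2k,N-1\}$. For $P$ prompts and $N>2k$, it takes exactly $P(2k-1)+1$. Below the single-prompt threshold, every deterministic, continuous and monotone update rule stalls forever from some checkpoint that it reaches by training on correct responses only. We find the best attainable plateau up to constants, which reveals a second threshold at $k$ parameters. We also show that the largest possible gap has order $(Pk)^{-1/2}$, and that attaining it takes a number of parameters nearly linear in the response length. The lower bounds come from the topology of the map that sends a curriculum to its final checkpoint.

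## 1 Introduction

RLVR post-trains a language model on one bit per response: a verifier accepts it or rejects it. Policy gradient methods such as REINFORCE and GRPO [2] turn this signal into large gains on reasoning tasks. Suk and Duan [1] traced their behavior to a single vector, the *Gradient Gap*. Their Corollary 1 shows that a uniform lower bound on the alignment with this vector gives linear convergence.

That guarantee covers any smooth architecture, but [1] verifies its hypothesis for a convergent run only in a softmax over two responses. A model is built before its verifier is chosen, and it is often trained in several rounds. One therefore wants the hypothesis for a whole family of verifiers, and from the checkpoints that earlier training leaves behind.

Tabular policies achieve this with one parameter per response. One might hope that a small nonlinear network does too. Expressivity is no obstacle: with features on a circle, two parameters can put nearly all mass on any chosen response. Nor is there an obstacle at a single checkpoint, where generic scores give every verifier a nonzero gap. We therefore ask:

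> *How many parameters does a uniform Gradient Gap cost?*

Our contributions are:

- **An exact parameter threshold.** We compute the least number of parameters, the *Gap Dimension*, for all numbers of prompts, responses and correct responses. No nonlinear architecture saves even one parameter over the best log-linear policy.
- **The height of the plateau.** Below the threshold, single-prompt training can stall from any base model. We determine the best worst-case success rate up to constants.
- **The size of the gap.** We find its optimal order, and the cost of attaining that order up to a logarithm. A model with a uniform gap for every verifier must represent *every* full-support distribution.
- **The role of response length.** Under token-level assumptions, length does not affect the optimal gap. It enters through the number of parameters.

### 1.1 Related Works

Global convergence of softmax policy gradient is known for tabular policies [3], for linear policies whose features preserve the reward order and meet further conditions [4, 5], and for autoregressive linear policies under margin conditions [6, 7]. Wide networks satisfy Polyak–Łojasiewicz conditions in regression [8]. Each of these results concerns a specified model class. We know of no earlier parameter lower bound for RLVR convergence that holds for all smooth architectures.

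For *linear* scores, separating all small subsets is a classical problem. Dimension $2k$ comes from neighborly polytopes [9]. For $k=1$, dimension $P+1$ corresponds to results of Fukuda and Weibel [10] and Sanyal [11] on Minkowski sums, and Sanyal's lower bound is also topological. The margin $k^{-1/2}$ and dimension $k\log(N/k)$ appear in compressed sensing [19, 20] and in work on embedding-based retrieval [12, 13]. Our log-linear constructions are built from these ideas. What is new is that the limits persist with no linearity, convexity or separability.

The Borsuk–Ulam theorem has been used to bound continuous parameter selection in approximation theory [14] and reductions from classification to convex optimization [15]. We use the configuration sphere of the van Kampen–Flores theorem [16], the topological Tverberg theorem [17] and the constraint method [18]. In our setting, training itself supplies the continuous map.

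## 2 Problem Set-Up

**Language Model.** There are $P$ prompts, each with response set $\mathcal O=\{1,\dots,N\}$. A policy gives probabilities $\pi_\theta(o\mid q)>0$ that are differentiable in $\theta\in\mathbb R^d$, where $d\ge1$. Its score is $s_\theta(q,o)=\nabla_\theta\log\pi_\theta(o\mid q)$. All policies in this paper satisfy the regularity condition of [1], and are otherwise arbitrary.

**Assumption 1 (Regular Scores).** There are $G,L<\infty$ such that every score has norm at most $G$ and is $L$-Lipschitz in $\theta$.

**Verifiers.** We identify a verifier with its set $S$ of correct responses. Fix $1\le k\le N-1$, and call $S$ *$k$-sparse* if $1\le|S|\le k$. The success rate and its log-odds are
$$J_{q,S}(\theta)=\pi_\theta(S\mid q),\qquad f_{q,S}=\log\frac{J_{q,S}}{1-J_{q,S}}.$$
Let $\mathbb E^+$ and $\mathbb E^-$ denote expectation under $\pi_\theta(\cdot\mid q)$ conditioned on $S$ and on its complement. The Gradient Gap is
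$$\Gamma_{q,S}=\mathbb E^+[s_\theta]-\mathbb E^-[s_\theta]=\nabla f_{q,S}=\frac{\nabla J_{q,S}}{J_{q,S}(1-J_{q,S})}.\tag{1}$$
We omit $q$ when $P=1$.

**Policy Gradient.** As in [1], updates are exact and take the form $\theta\leftarrow\theta+\eta w$ with $\|w\|\le1$. The Gap Alignment is $w\cdot\Gamma_{q,S}$. We use the following version of [1, Lemma 1], proved in Appendix B:
$$f_{q,S}(\theta+v)\ \ge\ f_{q,S}(\theta)+v\cdot\Gamma_{q,S}(\theta)-(L+G^2/2)\|v\|^2.\tag{2}$$
A step therefore gains at least $\frac\eta2[w\cdot\Gamma_{q,S}]_+$ in log-odds whenever
$$\eta\le[w\cdot\Gamma_{q,S}]_+/(2L+G^2).\tag{3}$$
The step size condition of [1, Theorem 1] implies (3).

**Objective.** We seek the least $d$ that allows uniformly positive alignment for every $k$-sparse verifier, and a description of training when $d$ is smaller.

## 3 Trajectory-Level Analysis

### 3.1 Key Ingredients: Gap Dimension and Warm-Ups

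**Gap Dimension.** A policy has *uniform gap* $\Delta>0$ if, for every $\theta$ and all $k$-sparse $S_1,\dots,S_P$, some unit vector $w$ satisfies
$$w\cdot\Gamma_{q,S_q}(\theta)\ge\Delta\quad\text{for every }q.$$
For one prompt this says $\|\Gamma_S(\theta)\|\ge\Delta$. By (2), it permits linear convergence on all prompts at once, from any checkpoint. The *Gap Dimension* $d^\star$ is the least $d$ for which some policy has a positive uniform gap.

We use a common direction because the batch-level gap of [1] cannot be uniform in this sense when $P\ge2$. That gap is $\nabla\bar J/(\bar J(1-\bar J))$, where $\bar J$ is the average success rate. If it were bounded below, gradient ascent could concentrate every prompt on response 1. Now change the first verifier to $\{2\}$. Along the same checkpoints $\bar J\to1-1/P$, while (1) gives $\nabla\bar J\to0$, a contradiction.

**Monotone Rules.** Let $P=1$. An *update rule* assigns a continuous map $U_S:\mathbb R^d\to\mathbb R^d$ to each $k$-sparse verifier. It is *monotone* if
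$$J_S(\theta+\lambda U_S(\theta))\ge J_S(\theta)\quad\text{for all }\theta\text{ and }\lambda\in[0,1].$$
Every continuous update obeying (3) is monotone. At small learning rates this includes REINFORCE, and unclipped GRPO with a common length normalizer.

*Training for time $\tau\ge0$* means taking $\lfloor\tau\rfloor$ full steps and then one step scaled by $\tau-\lfloor\tau\rfloor$. We write $\Phi_S^\tau(\theta)$ for the result.

**Warm-Ups and the Plateau.** Fix a base model $\theta_0$. A *warm-up for $S$* starts at $\theta_0$ and trains for finite times on a possibly empty chain of stricter verifiers $S_1\subsetneq\dots\subsetneq S_j\subsetneq S$. It only rewards responses that are correct for $S$. The *plateau* of a monotone rule is
$$J_\infty=\inf_{S,\bar\theta}\ \lim_{K\to\infty}J_S\big(\Phi_S^K(\bar\theta)\big),$$
where $S$ is $k$-sparse and $\bar\theta$ is the end of a warm-up for $S$.

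### 3.2 Main Findings

Constructions are given in Appendix A and lower bounds in Appendices B and C.

#### 3.2.1 The Parameter Threshold

**Theorem 1 (Exact Gap Dimension).** *We have*
$$d^\star=\begin{cases}P\min\{2k-1,\,N-2\}+1,&k\le N-2,\\ P(N-1),&k=N-1.\end{cases}\tag{4}$$
*In particular, $d^\star=\min\{2k,N-1\}$ for one prompt. Log-linear policies attain these values.*

If all verifiers are allowed, no architecture needs fewer parameters than a table. For sparse verifiers, the prompts can share one parameter, which acts as an inverse temperature. No further saving is possible.

**Sketch of Proof.** Take $P=1$ and $N=2k+1$. Assign a number to each response and subtract the median. Train one copy of the model on the responses above the median, admitting them one at a time, so that each is rewarded for a time equal to its number. Train a second copy in the same way on the responses below the median.

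The difference of the two final checkpoints is an odd continuous function on a sphere of dimension $2k-1$. If $d<2k$, it vanishes somewhere. Under a uniform gap, however, the longer run puts almost all mass on its own responses, while the other keeps a fixed amount elsewhere.

#### 3.2.2 Stagnation Below the Threshold

A vanishing gap would be harmless if it occurred only at parameters that training never visits. The next result rules this out. Set
$$\rho=\min_{q,o}\pi_{\theta_0}(o\mid q),\qquad \beta=\min\Big\{1,\ \max\Big\{\frac dN,\ \frac{d-k+1}{d}\Big\}\Big\}.$$

**Theorem 2 (The Optimal Plateau).** *Let $P=1$. Parts (a) and (b) hold for every $d$-parameter policy, base model and monotone rule.*

*(a) **(Stagnation)** If $d<\min\{2k,N-1\}$, then $J_\infty\le1-\rho$.*

*(b) **(Height)** If $p$ is prime, $(p-1)d\le p(k-1)$ and $(p-1)(d+2)\le N-1$, then $J_\infty\le1/p$. Consequently $J_\infty\le6\beta$ for all $d,k,N$.*

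*(c) **(Attainment)** For all $d,k,N$, there is a $d$-parameter policy on which REINFORCE with a small constant learning rate has limiting success at least $\beta/16$, for every $k$-sparse verifier and every starting point. If $d\ge\min\{2k,N-1\}$, the limit can be made $1$.*

For $N\ge4k^2$, there are three regimes:

| Parameters | Best attainable plateau |
|---|---|
| $d<k$ | order $d/N$ |
| $k\le d<2k$ | order $(d-k+1)/d$, and below $1$ for every policy |
| $d\ge2k$ | $1$ |

Passing from $k-1$ to $k$ parameters removes the dependence on $N$. Perfect accuracy can be guaranteed only from $2k$ onward. If the rule obeys (3), then the Cumulative Gap Alignment of [1] stays bounded along the stalled run, so the failure involves no overshooting.

**Sketch of Proof.** The topological Tverberg theorem gives $p$ arbitrarily long runs that reward disjoint sets and end at the same checkpoint. One of them has success at most $1/p$. Compactness turns these long failures into a permanent one. For the middle regime of (c), the parameters are the coefficients of a polynomial, and the policy favors responses near its roots.

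#### 3.2.3 The Size of the Gap

**Theorem 3 (Size and Cost).** *Suppose a policy has uniform gap $\Delta$. Then:*

*(a) $\Delta\le4G/\sqrt{Pk}$.*

*(b) $d\ \ge\ P\log\binom Nk\big/\log(1+4G/\Delta)$.*

*(c) If $k=N-1$, then for any full-support distributions $\nu_1,\dots,\nu_P$ there is a $\theta$ with $\pi_\theta(\cdot\mid q)=\nu_q$ for all $q$.*

*Conversely, for an absolute constant $C$:*

*(d) Some log-linear policy has $\Delta=G/(12\sqrt{Pk})$ and $d\le CPk\log(eN/k)$.*

For $k\le N/2$, parts (b) and (d) determine the cost of an optimal gap within a factor $O(\log(2Pk))$. Part (c) holds even though binary rewards never specify how mass should be divided among correct responses.

For a restricted family of verifiers, the cost depends on how they overlap.

**Theorem 4 (Three Parameters and Planarity).** *Let $P=1$ and $N\ge4$, and let $H$ be a graph on $\mathcal O$. Some three-parameter policy has a uniform gap on the vertices and edges of $H$, viewed as verifiers, if and only if $H$ is planar.*

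## 4 Token-Level Analysis

Now let responses be strings of length $T$ over a vocabulary of size $V\ge2$, so that $N=V^T$. Following [1], we impose regularity on individual tokens.

**Assumption 2 (Regular Token Scores).** Every token score $\nabla_\theta\log\pi_\theta(o_i\mid q,o_{<i})$ has norm at most $G_{\rm p}$ and is Lipschitz in $\theta$.

Assumption 1 then holds with $G=TG_{\rm p}$. Theorem 3(a) would thus allow the gap to grow with $T$, but this cannot happen.

**Theorem 5 (Gap and Cost at the Token Level).** *Let $2\le k\le V^T/2$. A policy that satisfies Assumption 2 and has uniform gap $\Delta$ obeys*
$$\Delta\le\frac{4G_{\rm p}}{\sqrt{Pk}},\qquad d\ge\frac{Pk\,(T\log V-\log k)}{\log(1+4TG_{\rm p}/\Delta)}.$$
*Conversely, some policy satisfying Assumption 2 has $\Delta=G_{\rm p}/(12\sqrt{Pk})$ and $d\le CPk\log(eV^T/k)$.*

**Implications for Response Length.** The analysis of [1] tracks how the step size should change with length, given the alignment. Theorem 5 constrains the alignment itself. At fixed model size, the best uniform gap decays exponentially in $T$. Keeping it constant requires the model to grow at least like $T/\log T$, and linear growth is enough.

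## 5 Discussion and Future Directions

We determined the exact number of parameters behind a uniform Gradient Gap, and the accuracy that can be guaranteed with fewer. The stagnation results concern exact updates and worst-case warm-ups. The stalled runs may be unstable, and we do not claim that sampled GRPO stays on them. The results do show that a guarantee covering all warm-ups of a smaller model must rely on something else, such as noise.

Three questions remain: whether the logarithm between Theorem 3(b) and (d) can be removed, what the sharp constants in Theorem 2 are, and which invariant replaces planarity for general families of verifiers.

## Appendix A: Proofs of Convergence Guarantees

A log-linear policy has $\pi_\theta(o\mid q)\propto\exp(\theta\cdot\phi(q,o))$. Its score is $\phi-\mathbb E\phi$, with derivative $-\mathrm{Cov}(\phi)$. So Assumption 1 holds with $G=2\max\|\phi\|$, and $\Gamma_{q,S}=\mathbb E^+\phi-\mathbb E^-\phi$.

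A function on $\mathcal O$ *separates* $S$ if its minimum on $S$ exceeds its maximum off $S$. If $u\cdot\phi(q,\cdot)$ separates $S_q$ for every $q$, then each $u\cdot\Gamma_{q,S_q}$ has a positive lower bound independent of $\theta$. There are finitely many tuples of verifiers. It therefore suffices, for a uniform gap, to find such a $u$ for each tuple.

### A.1 Upper Bounds in Theorems 1 and 4

If $k=N-1$, give each prompt its own block of $N-1$ coordinates, with the vertices of a simplex as features. Every verifier is then separated.

Let $k\le N-2$. For both $m=2k-1$ and $m=N-2$, we construct $\psi:\mathcal O\to\mathbb R^m$ and $\chi:\mathcal O\to\mathbb R$ such that each $k$-sparse $S$ is separated by some $v_S\cdot\psi+\chi$. We then take
$$\phi(q,o)=(e_q\otimes\psi(o),\chi(o))\in\mathbb R^{Pm+1},\qquad u=(v_{S_1},\dots,v_{S_P},1).$$

*The case $m=2k-1$.* Let $\psi(o)=(o,o^2,\dots,o^{2k-1})$ and $\chi(o)=-o^{2k}$. List $S$ as $a_1,\dots,a_k$, with repetitions if needed. The polynomial $-\prod_i(o-a_i)^2$ separates $S$, and has the required form up to an additive constant.

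*The case $m=N-2$.* Let $\psi(1),\dots,\psi(N-1)$ be the vertices of a simplex with centroid $\psi(N)=0$, and let $\chi=\mathbf 1_{\{N\}}$. Any function $y$ on $\mathcal O$ equals $c+v\cdot\psi+b\chi$, where $c$ is its average over $o<N$ and $b=y(N)-c$.

If $N\in S$, take $y=\mathbf 1_S$. Otherwise choose $o'<N$ outside $S$, which exists because $k\le N-2$, and take $y=\mathbf 1_S-N\mathbf 1_{\{o'\}}$. In both cases $y$ separates $S$ and $b>0$. Set $v_S=v/b$.

For Theorem 4, extend a planar $H$ to a maximal planar graph, which is 3-connected. By Steinitz's theorem, it is the graph of a polytope in $\mathbb R^3$. Use the vertices of this polytope as features. Each vertex and edge is a face, so a supporting functional separates it. ∎

### A.2 Proof of Theorem 2(c)

Under Assumption 1, $\nabla J_S$ is Lipschitz. For a small constant learning rate, REINFORCE is therefore monotone and its iterates satisfy
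$$\textstyle\sum_i\|\nabla J_S(\theta_i)\|^2<\infty.\tag{5}$$
If $\|\Gamma_S\|$ is bounded below, then (1), (5) and monotonicity give $J_S\to1$. With A.1, this proves the last claim. Here and below, surplus parameters are left unused.

Let $\pi^{(j)}$ be the log-linear policy with features $(o,\dots,o^{2j})$, taken to be uniform if $j=0$. By the polynomial construction in A.1, its limiting success is $1$ whenever $|S|\le j$. Mixtures of policies satisfying Assumption 1 also satisfy it.

**The term $d/N$.** Take the equal mixture of the uniform policy and $\pi^{(j)}$, with $j=\lfloor d/2\rfloor$. If $|S|\le j$, the limit is at least $1/2$. Otherwise the success rate is always at least $(j+1)/(2N)\ge d/(4N)$.

**The term $(d-k+1)/d$.** Suppose $d\ge k$. For $\theta\in\mathbb R^k$, define
$$Q_\theta(x)=x^k+\sum_{i=1}^{k}\theta^{(i)}x^{i-1},\qquad u_o=(k+1)\sqrt N\,Q_\theta(o),\qquad h(u)=\frac1{1+u^2}.$$
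The *root policy* gives probability $h(u_o)/(2k+2)$ to each $o<N$, and the remainder to $N$.

For any set $B$ of $k+1$ integers, Lagrange interpolation gives
$$1=\sum_{o\in B}\frac{Q_\theta(o)}{\prod_{o'\in B\setminus\{o\}}(o-o')}.$$
Hence $|Q_\theta(o)|\ge1/(k+1)$ for some $o\in B$. At most $k$ responses thus have $|u_o|<\sqrt N$, so $\sum_{o<N}h(u_o)\le k+1$. Response $N$ therefore has probability at least $1/2$. Assumption 1 follows, since $h$ and $\log h$ have bounded first and second derivatives.

We claim that the limiting success of the root policy is at least $|S|/(2k+2)$. This is immediate if $N\in S$. Otherwise choose $\theta_S$ such that $Q_{\theta_S}$ vanishes on $S$. Then
$$(\theta-\theta_S)\cdot\nabla J_S(\theta)=\frac1{2k+2}\sum_{o\in S}u_oh'(u_o)\le0.$$
A step with learning rate $\alpha$ thus increases $\|\theta-\theta_S\|^2$ by at most $\alpha^2\|\nabla J_S\|^2$. By (5), the iterates are bounded and have a stationary limit point. The vectors $(1,o,\dots,o^{k-1})$ for $o\in S$ are linearly independent. At that point we must therefore have $h'(u_o)=0$, that is $u_o=0$, for every $o\in S$. Monotonicity now gives the claim.

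Finally, take the equal mixture of the root policy and $\pi^{(j)}$ on separate parameter blocks, with $j=\lfloor(d-k)/2\rfloor$. REINFORCE trains the two blocks independently. If $|S|\le j$, the limit is at least $1/2$. Otherwise it is at least
$$\frac{j+1}{4(k+1)}\ge\frac{d-k+1}{16d}.$$
The better of the two mixtures achieves $\beta/16$. ∎

### A.3 Constructions in Theorems 3 and 5

By [19], there is a matrix $M$ with $N$ columns and at most $Ck\log(eN/k)$ rows such that
$$\tfrac12\|x\|\le\|Mx\|\le\tfrac32\|x\|$$
for all $x$ with at most $37k$ nonzero entries. If $37k\ge N$, take the identity. Use the columns of $M$ as features, with a separate block for each prompt. We may take $G=3$.

In its block, $\Gamma_{q,S}$ equals $Mx$, where $x=\mu^+-\mu^-$ is the difference of the two conditional distributions. As in [20], sort the entries outside $S$ by decreasing magnitude and split them into groups $B_1,B_2,\dots$ of size $36k$, the last possibly smaller. Then $\|x_{B_{i+1}}\|\le\|x_{B_i}\|_1/\sqrt{36k}$. Since $\|\mu^+\|\ge k^{-1/2}$ and $\|\mu^-\|_1=1$,
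$$\|Mx\|\ge\tfrac12\|x_{S\cup B_1}\|-\tfrac32\sum_{i\ge2}\|x_{B_i}\|\ge\frac1{2\sqrt k}-\frac1{4\sqrt k}=\frac1{4\sqrt k}.$$
The gaps of different prompts are orthogonal. So $w=P^{-1/2}\sum_q\Gamma_{q,S_q}/\|\Gamma_{q,S_q}\|$ gives $\Delta=1/(4\sqrt{Pk})$, which proves Theorem 3(d).

Written autoregressively, this policy has token scores $\mathbb E[\phi\mid o_{\le i}]-\mathbb E[\phi\mid o_{<i}]$. These have norm at most $3$, and their derivatives are differences of bounded covariance matrices. Assumption 2 thus holds with $G_{\rm p}=3$. ∎

## Appendix B: The Log-Odds Along a Curriculum

**Proof of (2).** We follow the decomposition in [1]. With $\delta=\log\pi_{\theta+v}-\log\pi_\theta$, the change in log-odds is $\log\mathbb E^+e^\delta-\log\mathbb E^-e^\delta$. Assumption 1 gives $|\delta-v\cdot s_\theta|\le L\|v\|^2/2$. Jensen's inequality and Hoeffding's lemma give
$$\log\mathbb E^+e^{v\cdot s_\theta}\ge v\cdot\mathbb E^+s_\theta,\qquad\log\mathbb E^-e^{v\cdot s_\theta}\le v\cdot\mathbb E^-s_\theta+G^2\|v\|^2/2.$$
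Combining these bounds proves (2). ∎

We now extend update rules to $P$ prompts. Let $\Omega=\{1,\dots,P\}\times\mathcal O$. A *stage* is a nonempty set $A\subset\Omega$ whose sections $A_q=\{o:(q,o)\in A\}$ have size at most $k$. Prompt $q$ is *active* if $A_q\ne\emptyset$.

A rule assigns a continuous map $U_A$ to each stage. It has *gain* $\gamma\ge0$ if
$$f_{q,A_q}(\theta+\lambda U_A(\theta))\ge f_{q,A_q}(\theta)+\lambda\gamma$$
for all $A$, active $q$, $\theta$ and $\lambda\in[0,1]$. For $P=1$, gain zero is monotonicity. Define $\Phi_A^\tau(\theta)$ as before. It is jointly continuous in $(\tau,\theta)$, and $\Phi_A^0$ is the identity.

**Lemma 1.** *A policy with uniform gap $\Delta$ admits a rule with $\|U_A\|=\eta$ and gain $\eta\Delta/2$, where $\eta=\Delta/(2L+G^2)$.*

*Proof.* As in [21], let $v(\theta)$ be the point of least norm in the convex hull of the gaps $\Gamma_{q,A_q}(\theta)$ of the active prompts. This point is unique, and hence continuous in $\theta$. Applying the uniform gap, with arbitrary verifiers on inactive prompts, gives $\|v\|\ge\Delta$. Minimality gives $v\cdot\Gamma_{q,A_q}\ge\|v\|^2$ for active $q$. Set $U_A=\eta v/\|v\|$ and apply (2). ∎

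A *curriculum* is a vector $z\in[0,\infty)^\Omega$ with at most $k$ nonzero entries in each row $z_q$. It rewards $(q,o)$ during the last $z(q,o)$ units of training. Its duration is $|z|=\max z$, and it spends time
$$\tau_A(z)=\Big[\min_Az-\max_{\Omega\setminus A}z\Big]_+$$
in stage $A$. List all stages as $A^1,\dots,A^m$ in order of nondecreasing size, and define the final checkpoint
$$F(z)=\Phi_{A^m}^{\tau_{A^m}(z)}\circ\dots\circ\Phi_{A^1}^{\tau_{A^1}(z)}(\theta_0).$$
This formula shows that $F$ is continuous, with $F(0)=\theta_0$. Call $q$ *leading* if $\max z_q=|z|>0$. Write $\varepsilon_t=\rho^{-1}e^{-\gamma t}$.

**Lemma 2.** *Suppose the rule has gain $\gamma$. If $q$ is leading and $S=\operatorname{supp}z_q$, then*
$$J_{q,S}(F(z))\ge\max\{\rho,\ 1-\varepsilon_{|z|}\}.$$

*Proof.* The stages of positive duration are the sets $\{z>r\}$ with $0\le r<|z|$. They are executed in increasing order, their durations sum to $|z|$, and the last is $\operatorname{supp}z$. A leading prompt is active in all of them.

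Its log-odds start at no less than $\log(\rho/(1-\rho))$. They rise by at least $\gamma\tau_A$ during stage $A$, and cannot fall when the verifier is enlarged. Hence $f_{q,S}(F(z))\ge\log(\rho/(1-\rho))+\gamma|z|$, which gives both bounds. ∎

## Appendix C: Proofs of Lower Bounds

Besides Brouwer's fixed point theorem, we use two topological results.

- **Borsuk–Ulam** [16]. An odd continuous map from the sphere $\mathbb S^n$ to $\mathbb R^m$ has a zero if $m\le n$.
- **Topological Tverberg** [17]. Let $p$ be prime. A continuous map from the simplex with $(p-1)(m+1)+1$ vertices to $\mathbb R^m$ takes the same value at $p$ points with pairwise disjoint supports.

### C.1 Lower Bounds in Theorems 1 and 4

**Lemma 3.** *Let $d$ be less than the right side of (4), and let the rule have gain $\gamma\ge0$. For every $t>0$, there are a curriculum $z$ with $|z|=t$ and a leading prompt $q$ such that*
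$$J_{q,\operatorname{supp}z_q}(F(z))\le1-\rho.$$

*Proof.* First let $k\le N-2$. Put $n=\min\{2k+1,N\}$, so that $d\le P(n-2)$. Let $x$ range over the $P\times n$ matrices of unit Euclidean norm whose rows sum to zero. These form a sphere of dimension $P(n-1)-1$.

Subtract from each row its median, using the mean of the two middle entries when $n$ is even. The result is nonzero. Pad it with zero columns to width $N$, and rescale it to a matrix $y$ with $\|y\|_\infty=t$. The map $x\mapsto y$ is odd and continuous. Each row has at most $\lfloor n/2\rfloor\le k$ entries of either sign. Therefore $y^+=[y]_+$ and $y^-=[-y]_+$ are curricula with disjoint supports.

Let $a_q=\max y_q^+$ and $b_q=\max y_q^-$, and consider
$$x\longmapsto\Big(F(y^+)-F(y^-),\ \big(a_q\textstyle\sum_rb_r-b_q\sum_ra_r\big)_{q<P}\Big)\in\mathbb R^{d+P-1}.$$
This map is odd and continuous, and $d+P-1\le P(n-1)-1$. By Borsuk–Ulam it has a zero.

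At this zero, $a_q\sum_rb_r=b_q\sum_ra_r$ for $q<P$, and summing gives the same for $q=P$. Replacing $x$ by $-x$ if needed, assume $\max a=t$. Then $b$ is a nonnegative multiple of $a$. Any $q$ that leads in $y^+$ therefore also leads in $y^-$, unless $y^-=0$.

Fix such a $q$, and put $S=\operatorname{supp}y_q^+$ and $\theta=F(y^+)=F(y^-)$. If $y^-=0$, then $\theta=\theta_0$, and the nonempty complement of $S$ has mass at least $\rho$. Otherwise, Lemma 2 puts mass at least $\rho$ on $\operatorname{supp}y_q^-$, which is disjoint from $S$. In both cases $z=y^+$ proves the claim.

If $k=N-1$, take $n=N$ and subtract the midrange $(\max+\min)/2$ in place of the median. Each row then has at most $N-1$ entries of either sign, and $a=b$ automatically. Since $d\le P(N-1)-1$, the map $F(y^+)-F(y^-)$ has a zero. We conclude in the same way. ∎

**Theorem 1.** Suppose a policy with fewer parameters than (4) has a uniform gap. Lemma 1 gives a rule with $\gamma>0$. Lemmas 2 and 3 then give $\rho\le\varepsilon_t$ for every $t$, although $\varepsilon_t\to0$. ∎

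**Theorem 4.** Restrict the stages to vertices and edges of $H$, and the curricula to vectors supported on them. Lemmas 1 and 2 are unchanged. If $H$ is not planar, Kuratowski's theorem gives a subdivision in $H$ of some $H_0\in\{K_5,K_{3,3}\}$.

Curricula of duration one form a geometric copy of the graph. Map each edge of $H_0$ homeomorphically onto its subdividing path, and extend homogeneously. This gives a continuous, duration-preserving map $\iota$ from curricula of $H_0$ to curricula of $H$. It preserves disjointness of supports, because disjoint vertices or edges map to vertex-disjoint paths.

For $K_5$, use the median construction of Lemma 3 on one row of five entries. For $K_{3,3}$, use it on two rows of three entries, one for each side. In both cases $x$ ranges over $\mathbb S^3$, and $y^\pm$ are curricula of $H_0$. If $d=3$, the odd map $F(\iota y^+)-F(\iota y^-)$ has a zero. As above, a uniform gap would force $\rho\le\varepsilon_t$ for all $t$. ∎

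### C.2 Proof of Theorem 2(a) and (b)

**Lemma 4.** *Let $P=1$ and let the rule be monotone. Suppose that for each integer $t\ge1$, some curriculum $z^t$ of duration $t$ has $J_{\operatorname{supp}z^t}(F(z^t))\le c$. Then some verifier $S$ and warm-up endpoint $\bar\theta$ satisfy $J_S(\Phi_S^K(\bar\theta))\le c$ for every integer $K\ge0$.*

*Proof.* Pass to a subsequence on which the chain of stages $S_1\subsetneq\dots\subsetneq S_m$ is fixed and each duration converges in $[0,\infty]$. The durations sum to $t$, so some limit is infinite. Let $S=S_j$ be the first such stage.

Let $\theta^t$ be the checkpoint at the start of that stage. By continuity, $\theta^t$ converges to the endpoint $\bar\theta$ of the warm-up with the limiting durations. Fix $K$. For large $t$, the run passes through $\Phi_S^K(\theta^t)$. Success under the current verifier never decreases along the run, so $J_S(\Phi_S^K(\theta^t))\le c$. Let $t\to\infty$. ∎

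Part (a) follows from Lemmas 3 and 4.

For (b), let $n=(p-1)(d+2)+1\le N$. In the probability simplex on the first $n$ responses, let $X$ be the closed set of points with at most $k$ nonzero entries. Fix $t>0$. By Tietze's theorem, the map $x\mapsto F(tx/\max x)$ extends from $X$ to a continuous map $\widetilde F$ on the simplex.

Following [18], apply the topological Tverberg theorem to
$$x\longmapsto\big(\widetilde F(x),\operatorname{dist}(x,X)\big)\in\mathbb R^{d+1}.$$
We obtain $p$ points with disjoint supports and a common image. Since
$$n=(p-1)d+2p-1\le p(k+1)-1,$$
one of them has at most $k$ nonzero entries. Their common distance to $X$ is thus zero, so all of them lie in $X$.

We now have $p$ curricula of duration $t$ with disjoint supports and the same final checkpoint. One of the supports has probability at most $1/p$ there. Lemma 4 gives $J_\infty\le1/p$.

The bound $J_\infty\le6\beta$ is trivial if $\beta>1/6$. Otherwise, Bertrand's postulate gives a prime $p\in(1/(6\beta),1/(3\beta)]$. Then $p(d+2)\le3pd\le N$ and $p(d-k+1)\le p\beta d\le d$. These imply the two hypotheses on $p$, so $J_\infty\le1/p<6\beta$. ∎

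### C.3 Proof of Theorem 3(a)–(c) and the Bounds in Theorem 5

Throughout, we use the rule of Lemma 1, so $\gamma=\eta\Delta/2$.

**Lemma 5.** *For each $q$, let $\nu_q$ be a strictly positive distribution on a set $B_q\subseteq\mathcal O$. Assume either that every $|B_q|\le k$, or that $k=N-1$ and every $B_q=\mathcal O$. For all large $t$, there is a $\theta$ such that*
$$\|\theta-\theta_0\|\le\eta t,\qquad\pi_\theta(B_q\mid q)\ge1-\varepsilon_t,\qquad\pi_\theta(\cdot\mid q,B_q)=\nu_q\quad\text{for all }q.$$

*Proof.* Let $x=(x_q)_q$ range over the product of the probability simplices on the sets $B_q$. In the first case set $z_q=t\,x_q/\max x_q$. In the second set $z_q=t(x_q-\min x_q)/\max x_q$. Then $z$ is a curriculum that depends continuously on $x$, and $|z|\le t$.

The point $\theta=F(z)$ always has the first property. It has the second by Lemma 2 in the first case, and trivially in the second case.

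Put $\Psi_q(x)=\pi_{F(z)}(\cdot\mid q,B_q)$. If $o\in B_q$ and $x_q(o)=0$, then $|z|=t$, the prompt $q$ is leading, and $o\notin\operatorname{supp}z_q$. For large $t$, Lemma 2 therefore gives
$$x_q(o)=0\ \Longrightarrow\ \Psi_q(x)(o)\le\frac{\varepsilon_t}{1-\varepsilon_t}<\nu_q(o).\tag{6}$$

We now use Nash's fixed point map [22]. Let $r_q=[\nu_q-\Psi_q(x)]_+$ and $c_q=\sum_or_q(o)$. By Brouwer's theorem, the map $x\mapsto\big((x_q+r_q)/(1+c_q)\big)_q$ has a fixed point, where $r_q=c_qx_q$.

If $c_q>0$, then $\Psi_q(x)<\nu_q$ on the support of $x_q$, and by (6) on the rest of $B_q$ as well. This is impossible for two probability distributions. So $c_q=0$, and $\Psi_q(x)=\nu_q$ for every $q$. ∎

**Part (c)** is the second case of Lemma 5.

**Part (b).** For each tuple $B=(B_q)$ of $k$-element sets, apply Lemma 5 with uniform $\nu_q$ to obtain $\theta_B$. If $B\ne B'$, choose $q$ and $o\in B_q\setminus B'_q$. For large $t$, this response has probability at least $1/(2k)$ at $\theta_B$, and at most $\varepsilon_t$ at $\theta_{B'}$. Log-probabilities are $G$-Lipschitz, so
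$$\|\theta_B-\theta_{B'}\|\ge\delta_t:=\frac1G\log\frac1{2k\varepsilon_t}=\frac{\eta\Delta t}{2G}-O(1).$$
The open balls of radius $\delta_t/2$ around these points are disjoint, and lie in a ball of radius $\eta t+\delta_t/2$. Comparing volumes gives $\binom Nk^P\le(1+2\eta t/\delta_t)^d$. Let $t\to\infty$.

**Part (a).** A uniform gap implies, for every checkpoint and every tuple of verifiers,
$$\Delta\le\Big\|\frac1P\sum_q\Gamma_{q,S_q}\Big\|.\tag{7}$$

If $k=1$, fix $\theta$. Draw $S_q=\{o\}$ independently across prompts, with probability proportional to $\pi_\theta(o\mid q)(1-\pi_\theta(o\mid q))$. By (1), the gaps have mean zero and norm at most $2G$. Squaring (7) and averaging gives $\Delta\le2G/\sqrt P$.

If $k\ge2$, let $j=\lfloor k/2\rfloor\ge k/3$. Choose $j$ disjoint pairs $\{a_i,b_i\}$ of responses, and let every $B_q$ be their union. Take $\theta$ from Lemma 5 with uniform $\nu_q$. Form $S_q$ by choosing one member of each pair, using independent uniform signs $\sigma_{q,i}$.

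Conditioned on $S_q$, the policy is uniform on $S_q$. Conditioned on the complement, it is within total variation $2\varepsilon_t$ of uniform on $B_q\setminus S_q$. Therefore
$$\Big\|\Gamma_{q,S_q}-\frac1j\sum_i\sigma_{q,i}\big(s_\theta(q,a_i)-s_\theta(q,b_i)\big)\Big\|\le4G\varepsilon_t.$$
Each score difference has norm at most $2G$. The average of all $Pj$ signed differences thus has mean square at most $4G^2/(Pj)$. By (7),
$$\Delta\le\frac{2G}{\sqrt{Pj}}+4G\varepsilon_t.$$
Letting $t\to\infty$ proves (a).

**Theorem 5.** There are $V^{T-1}\lfloor V/2\rfloor\ge V^T/3\ge j$ disjoint pairs of responses that differ only in the last token. Use such pairs in the proof of (a). The scores of the shared prefix cancel, so each score difference has norm at most $2G_{\rm p}$. This gives $\Delta\le4G_{\rm p}/\sqrt{Pk}$. The bound on $d$ is part (b) with $G=TG_{\rm p}$ and $\binom Nk\ge(N/k)^k$. ∎
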